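# Merging Quartets into Multiple Source Multiple Destination Topologies: Hardness, and an Optimal Algorithm Without Crossings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the merging step of multiple source tomography. Given the routing trees of a network with $M$ sources and $N$ receivers, and queries for the type of any 2-by-2 component (quartet), the task is to construct a network that explains the answers. Existing algorithms locate the joining points of each pair of sources. We show that combining these results into one graph is intractable under the standard assumptions of an acyclic network with tree-consistent routes. With all trees and all quartet types given, deciding whether a consistent network exists takes polynomial time for two sources, but is NP-complete for every fixed $M\ge3$. Finding one is NP-hard even if the hidden network has degree three and routes along shortest paths. For unbounded $M$, hardness persists for $k$-by-$k$ components, for every fixed $k\ge3$, if components show only the overlaps that can be traced through routes with common endpoints. The hard instances contain crossings, a kind of overlap that quartet types do not report. For networks without crossings, we give a polynomial-time algorithm that takes the source and receiver trees and recovers the exact logical topology with $O(MN)$ queries. This is optimal up to a constant factor.

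## I. Introduction

Network tomography infers the internal structure of a network from probes exchanged at its edge [1]. The routes from one source form a tree, and tree inference is well understood. With $M$ sources and $N$ receivers, the routes form a general directed graph. The established approach has two steps [2]–[5]: measure small components, namely trees and 2-by-2 subnetworks called *quartets*, and then merge them.

This paper is about the second step. Sattari et al. [5] showed that $N-1$ quartets locate all the points where a second source joins a known source tree. For more sources, they proposed adding one source at a time, at a cost of between $(M-1)(N-1)$ and $\binom M2(N-1)$ quartets. That procedure locates joining points for each pair of sources. It leaves open how to place them all in one graph, and how many queries this requires.

The answers turn on a phenomenon that quartet types do not record. Two routes, from source $a$ to receiver $i$ and from source $b$ to receiver $j$, *cross* if they meet at a node used neither by the route from $a$ to $j$ nor by the route from $b$ to $i$. The routing assumptions of [2]–[5] permit crossings, although the four standard pictures of a quartet contain none. We treat both versions of the model. Our contributions are as follows.

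1) Under the routing assumptions alone, merging complete and error-free data takes polynomial time for two sources and is NP-complete for three or more. Unless P = NP, no polynomial-time algorithm can always output a network with the measured quartet types, however many queries it makes.

2) For networks without crossings, we give the Dominant Source Algorithm (DSA). Given all source and receiver trees, it recovers every logical link and every route in polynomial time. It uses $O(L\log(2+MN/L))$ queries, where $L\le 3MN$ is the number of links. This is $O(MN)$, the order of the best case in [5], and we prove a matching worst-case lower bound.

3) The hardness survives two relaxations. With three sources, it holds if the output may contradict fewer than $N^{2-\varepsilon}$ quartets. With unboundedly many sources, it holds if components of any fixed size are measured and the output may contain cycles. Here, as with quartets, a component shows only the overlaps that can be traced through routes with common endpoints.

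Section II reviews related work and Section III defines the problem. Sections IV and V treat two and three sources. Section VI presents DSA, Section VII extends the hardness result, and Section VIII concludes.

## II. Related Work

**Merging of quartets.** Coates, Rabbat and Nowak introduced the decomposition into 2-by-2 components and tests based on packet arrival order [2], [3]. Sattari, Fragouli and Markopoulou used network coding to distinguish all four types [4], and the number of queries was studied in [5]. These works locate each joining point between branching points of a source tree. Our results do not contradict them, since we address the subsequent construction of a single network. Unlike [5], DSA also needs the receiver trees, which quartets do not determine.

**Reconstruction from lengths.** Berkolaiko, Duffield, Ettehad and Manousakis [6] reconstruct a network in polynomial time from source and receiver trees with exact edge lengths, under natural nondegeneracy conditions. Lemma IV.2 is an ordinal version of their gluing of trees, and the components of Section VII-B adapt their separation of vertices. Our hardness results show that this tractability is lost when lengths are replaced by the order of joining and branching points.

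**Phylogenetics and scheduling.** A complete set of phylogenetic quartets is easily tested for consistency with a tree [7], whereas the problem for partial sets is NP-complete [8]. Phylogenetic networks are not determined by their subnetworks [9], and constructing restricted networks is NP-hard for nondense trinets [10] and for two trees under temporal constraints [11]. Our components are different, and our hardness holds for complete data. The reductions use pairs of intervals that must be disjoint but can occur in either order. That idea is familiar from serializability [12] and interval reasoning [13].

## III. Problem Statement

**Networks.** A *network* is a directed acyclic graph with $M$ sources and $N$ receivers in which every link lies on a route. As in [2]–[5], we assume:

- **A1.** Each source $a$ has one route $P_{ai}$, also written $P(a,i)$, to each receiver $i$.
- **A2.** $P_{ai}$ and $P_{aj}$ share an initial segment and no other node. Their last common node is the *branching point* $B^a_{ij}$.
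- **A3.** $P_{ai}$ and $P_{bi}$ share a final segment and no other node. Their first common node is the *joining point* $J^{ab}_i$.

We work with logical topologies, so nodes of in-degree and out-degree one are suppressed. Each host has a single link, and parallel links are allowed. A node with several incoming and several outgoing links is represented by a joining node followed by a branching node.

The *source tree* $T_a$ is the logical tree of the routes from $a$. Its inner nodes are the $B^a_{ij}$. The *receiver tree* $U_i$ is the logical tree of the routes to $i$. Its inner nodes are the $J^{ab}_i$.

**Quartet types.** For $a\ne b$ and $i\ne j$, let $q(a,b;i,j)=1$ if $J^{ab}_i$ precedes $B^a_{ij}$ on $P_{ai}$, and $q(a,b;i,j)=0$ otherwise. By A2 and A3,

$$q(a,b;i,j)=1\iff J^{ab}_i\in P_{aj}\iff P_{ai},\,P_{aj},\,P_{bi}\text{ have a common node}. \tag{1}$$

A *query* returns the pair $(q(a,b;i,j),\,q(a,b;j,i))$. The values $(1,1)$, $(1,0)$, $(0,1)$ and $(0,0)$ are types 1, 2, 3 and 4 of [5].

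**Crossings.** For a node or link $g$, let $I_g(a)$ be the set of receivers $i$ such that $P_{ai}$ uses $g$, and let $I_g=\bigcup_a I_g(a)$. A network is *crossing-free* if, at every node $v$, the sets $I_v(a)$ are nested. This says exactly that no two routes cross in the sense of Section I. A network whose 2-by-2 subgraphs are all literally among the four pictures of [5] is crossing-free.

*Example 1.* Let $P_{11}$ and $P_{22}$ share one inner link, while $P_{12}$ and $P_{21}$ bypass it on separate links. A1–A3 hold and the quartet has type 4. The shared link is a crossing, and the type does not reveal it. ∎

**The merging problem.** The *data* of a network consist of all source trees, all receiver trees and all values of $q$. MERGE is the problem of deciding whether given data are the data of some network. In the active version, the trees are given and the values of $q$ must be queried.

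## IV. Merging Two Sources

We first establish the tractable side of the threshold.

**Theorem IV.1.** *MERGE is in NP. For $M=2$, it can be solved in polynomial time.*

The proof describes networks by schedules. Call the inner nodes of the given trees *events*, with events from different trees regarded as distinct. A *timing* assigns a real number $t$ to every event so that:

- $t$ increases strictly in the direction of traffic in every tree;
- no branching event has the same time as a joining event;
- $t(J^{ab}_i)<t(B^a_{ij})$ exactly when $q(a,b;i,j)=1$.

At time $\tau$, routes $(a,i)$ and $(a,j)$ are *tied* if $\tau\le t(B^a_{ij})$. Routes $(a,i)$ and $(b,i)$ are tied if $\tau\ge t(J^{ab}_i)$. A *bundle* is a connected component of the tie relation. A timing is *valid* if, at all times, any two routes in one bundle that have a common endpoint are tied.

**Lemma IV.2.** *Data come from a network if and only if they have a valid timing.*

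*Proof:* Given a network, number its inner nodes in topological order, and give each event the number of its node. Let time increase continuously along links, from $-\infty$ at the sources to $+\infty$ at the receivers. Two routes with a common endpoint are at the same point at time $\tau$ exactly when they are tied. All routes of a bundle are therefore at one point, so the timing is valid.

Conversely, take a valid timing. List the event times, together with one earlier and one later time. Create a node for each bundle at each listed time, and a link for each bundle in each interval between consecutive listed times. A tie that holds inside an interval holds at both of its ends, so each link has a well-defined tail and head. The first nodes are the sources and the last nodes are the receivers.

Let each route follow its bundles. By validity, $P_{ai}$ and $P_{aj}$ coincide until $t(B^a_{ij})$ and never meet again. Likewise, $P_{ai}$ and $P_{bi}$ first meet at $t(J^{ab}_i)$ and then coincide. Nodes at branching times have one incoming link, and nodes at joining times have one outgoing link. The result is a network with the given data. ∎

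*Proof of Theorem IV.1:* There are fewer than $2MN$ events, and only the order of their times matters. A valid timing is thus a certificate that can be checked in polynomial time.

Let $M=2$. In an invalid timing, take a shortest chain of ties whose end routes have a common endpoint but are not tied. Ties at a common source are transitive, as are ties at a common receiver, so the two kinds alternate along the chain. By minimality, no other nonconsecutive routes of the chain have a common endpoint. With two sources, the chain must consist of the four routes of a quartet. Hence a timing is valid exactly when no quartet ever has exactly one of its four ties absent.

A quartet has two branching events and two joining events. Call a pair $(B,J)$ of them *separated* if $q$ places $B$ before $J$. There are three cases.

- If there are two disjoint separated pairs, then at least two ties are absent at all times. The quartet imposes no condition.
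- If there is no separated pair, the condition is that the two joining times are equal and the two branching times are equal.
- Otherwise, all separated pairs contain one event. If it is a branching event, its tie is the only one absent at the later joining time. If it is a joining event, its tie is the only one absent at the earlier branching time. No timing is valid.

It remains to solve a system of strict inequalities and of equalities between events of the same kind. We contract the equalities and test for a directed cycle. ∎

## V. Hardness with Three Sources

**Theorem V.1.** *For every fixed $M\ge3$, MERGE is NP-complete. Moreover, it is NP-hard to distinguish the following two cases.*

*(Y) The data come from a network whose inner nodes have degree three and whose routes are the unique shortest paths for some positive link weights.*

*(N) No network has the given quartet types, whatever its trees.*

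Before the proof, we describe the choice that a third source introduces.

*Example 2.* Source 0 reaches receivers $u^1$ and $u^2$ along a common path, which then branches. Sources 1 and 2 both join this common path, source $s$ on its way to $u^s$. The route from source $s$ to a third receiver $w$ accompanies it onto the path and leaves later. The two routes to $w$ meet only near $w$.

By A3, the first of these two routes to enter the path must leave it before the other enters. Either source can go first, and both orders give the same data. ∎

We link many such choices by precedence constraints. The reduction is from the following problem, which is NP-complete [14]: given a loopless digraph $D=(V,E)$, is there a coloring $c:V\to\{1,2\}$ with no monochromatic directed cycle? We call such a coloring *proper*.

### A. The Construction

It suffices to treat $M=3$. Further sources can be attached by direct links, defined below, and ignored in case (N).

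The sources are $0,1,2$. For $s\in\{1,2\}$, write $\bar s=3-s$. The receivers are $u_x^1,u_x^2,w_x$ for each $x\in V$, and $r_e^1,r_e^2$ for each $e\in E$. Each source feeds a fan-out node, and each receiver is fed by a fan-in node. A link "from a source" or "to a receiver" is attached to the corresponding fan node.

Fix an order of $E$. The *visit* $(x,s)$ is the following sequence of nodes:

1. an entry node $\alpha_x^s$;
2. a node $\beta_e^s$ for each arc $e$ leaving $x$;
3. consecutive nodes $\gamma_e^{\bar s},\delta_e^{\bar s}$ for each arc $e$ entering $x$;
4. an exit node $\omega_x^s$.

For any coloring $c$, proper or not, we build a routed digraph $G(c)$. Each $x\in V$ has a *corridor*. If $c(x)=s$, this is the directed path

$$0\;\to\;\text{visit }(x,\bar s)\;\to\;\alpha_x^s\;\to\;\varphi_x\;\to\;\text{rest of visit }(x,s)\;\to\;u_x^s,$$

with a side link $\varphi_x\to u_x^{\bar s}$. Thus the color of $x$ names the source that visits second.

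For both values of $s$, we add the links $s\to\alpha_x^s$, $\ \omega_x^s\to w_x$ and $\delta_e^s\to r_e^s$, and the *signal links* $\beta_e^s\to\gamma_e^s$. For $e=(x,y)$, this signal link leads from visit $(x,s)$ to visit $(y,\bar s)$.

The routes are as follows, for both values of $s$ and each arc $e=(x,y)$.

| Route | Description |
|---|---|
| $P(0,u_x^s)$ | Follows corridor $x$ from its start, taking the side link if $s\neq c(x)$. |
| $P(s,u_x^s)$ | Enters at $\alpha_x^s$, then follows $P(0,u_x^s)$. |
| $P(s,w_x)$ | Enters at $\alpha_x^s$ and leaves at $\omega_x^s$. |
| $P(\bar s,r_e^s)$ | Enters at $\alpha_y^{\bar s}$ and leaves at $\delta_e^s$. |
| $P(s,r_e^s)$ | Enters at $\alpha_x^s$, takes $\beta_e^s\to\gamma_e^s$, and leaves at $\delta_e^s$. |

Every other route uses its own *direct link* from its source to its receiver. Finally, we replace each fan node by a binary tree, chosen independently of $c$. All inner nodes then have degree three.

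### B. Properties of the Construction

**Lemma V.2.** *The routes of $G(c)$ satisfy A1–A3, and the data of $G(c)$ do not depend on $c$.*

*Proof:* A1 is immediate. For A2, the two routes from source 0 in corridor $x$ part at $\varphi_x$. The routes from $s$ that enter at $\alpha_x^s$ leave that corridor one at a time.

The only way for a route from $s$ to enter a second corridor is at a node $\gamma_e^s$ of a visit $(y,\bar s)$, and it leaves again at $\delta_e^s$. No other route from $s$ uses these two nodes. Indeed, if $s$ visits $y$ second, its routes enter later. If $s$ visits $y$ first, they have all left by $\varphi_y$, which precedes $\gamma_e^s$. This proves A2.

For A3, the two non-direct routes to $u_x^s$ join at $\alpha_x^s$, and those to $r_e^s$ join at $\gamma_e^s$. The two non-direct routes to $w_x$ use disjoint parts of corridor $x$. All remaining joining points lie in fan-in trees. This proves A3 and shows that the receiver trees do not depend on $c$.

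Below its fan-out tree, $T_0$ has the sibling pairs $\{u_x^1,u_x^2\}$. Below its fan-out tree, $T_s$ has one subtree for each $x$, whose leaves branch off in the order of visit $(x,s)$, with $u_x^s$ last. These trees do not depend on $c$.

By (1), it remains to determine which routes from $a$ and $b$ pass through $J^{ab}_i$.

- A joining point in a fan-in tree lies only on routes to its own receiver.
- The node $\alpha_x^s$ lies on the two routes from 0 in corridor $x$, and on the routes from $s$ that enter there.
- For $e=(x,y)$, the node $\gamma_e^s$ lies on just one route from $s$. It lies on those routes from $\bar s$ that enter at $\alpha_y^{\bar s}$ and do not leave before $\delta_e^s$.

None of these sets depends on $c$. ∎

We denote the common data by $\Delta(D)$. They can be computed in polynomial time from an arbitrary coloring.

**Lemma V.3.** *If $c$ is proper, then $G(c)$ is acyclic.*

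*Proof:* A directed cycle must use signal links. Suppose it arrives at $\gamma_e^s$ in visit $(y,\bar s)$. Within a visit, all $\beta$ nodes precede all $\gamma$ nodes. The next signal link of the cycle must therefore start in a later visit of corridor $y$. Hence $c(y)=s$, and that link also has superscript $s$. Repeating the argument gives a closed walk in $D$ whose vertices all have color $s$, a contradiction. ∎

**Lemma V.4.** *If some network has the quartet types of $\Delta(D)$, then $D$ has a proper coloring.*

*Proof:* Let $t$ be a topological numbering of such a network. In that network, define

$$\alpha_x^s=J^{0s}_{u_x^s},\qquad \omega_x^s=B^s_{u_x^s\,w_x},\qquad \gamma_e^s=J^{12}_{r_e^s}.$$

By (1), the prescribed types give the following facts.

(a) $\alpha_x^s$ lies on $P(0,u_x^{\bar s})$, on $P(s,w_x)$, and on $P(s,r_e^s)$ for each arc $e$ leaving $x$.

(b) For $e=(x,y)$, the node $\gamma_e^s$ lies on $P(\bar s,u_y^{\bar s})$ and $P(\bar s,w_y)$, but not on $P(s,u_x^s)$.

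(c) $P(1,w_x)$, $P(2,w_x)$ and $P(s,u_x^s)$ have no common node.

Let $e=(x,y)$. Both $\alpha_x^s$ and $\gamma_e^s$ lie on $P(s,r_e^s)$, and only the first lies on $P(s,u_x^s)$. By A2 and (b),

$$t(\alpha_x^s)<t(\gamma_e^s)\le t(\omega_y^{\bar s}). \tag{2}$$

For each $x$, choose $s$ with $t(\alpha_x^{\bar s})\le t(\alpha_x^s)$, and set $c(x)=s$. By (a), both nodes lie on $P(0,u_x^{\bar s})$. By A3, the route $P(\bar s,u_x^{\bar s})$ therefore contains $\alpha_x^s$. If $t(\omega_x^{\bar s})\ge t(\alpha_x^s)$, then $P(\bar s,w_x)$ also contains $\alpha_x^s$. Together with (a), this contradicts (c). Thus

$$t(\omega_x^{\bar s})<t(\alpha_x^s)\qquad\text{when } c(x)=s. \tag{3}$$

By (2) and (3), $t(\omega_x^{\bar s})$ increases strictly along every arc between vertices of color $s$. So $c$ is proper. ∎

**Lemma V.5.** *If $c$ is proper, the routes of $G(c)$ are the unique shortest paths for some positive link weights.*

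*Proof:* It suffices to find real weights. If $t$ is a topological numbering, adding a large multiple of $t(v)-t(u)$ to each link $(u,v)$ makes all weights positive and preserves shortest paths.

Let $n=|V|$, and let $\pi:V\to\{1,\dots,n\}$ increase along monochromatic arcs. Let $\rho(e)\in\{1,\dots,n-1\}$ be the rank of $e$ among the arcs entering its head. Define

$$(h^s(x),A^s(x))=\begin{cases}(0,\;3n^2)&\text{if }c(x)=s,\\ (n\pi(x),\;n\pi(x))&\text{if }c(x)=\bar s.\end{cases}$$

Assign weight $h^s(x)$ to $s\to\alpha_x^s$, weight $n$ to $\omega_x^{c(x)}\to w_x$, and weight $-1$ to direct links. For $e=(x,y)$, give the signal link $\beta_e^s\to\gamma_e^s$ the weight

$$A^s(y)-\rho(e)-h^s(x).$$

All other weights are zero. Signal weights are positive by the choice of $\pi$, and they exceed $n^2$ when $c(y)=s$.

Direct routes are clearly unique shortest paths, and no other source–receiver pair can use a direct link. The corridor routes from source 0 have weight zero, while every alternative uses a signal link.

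Now consider distances from a source $s\in\{1,2\}$. We claim that each node of visit $(y,s)$ has distance $h^s(y)$, attained only by entering at $\alpha_y^s$. We also claim that, for $e=(x,y)$, the node $\gamma_e^s$ has distance $A^s(y)-\rho(e)$, attained only through its signal link. Both claims follow by induction in topological order:

- If $c(y)=s$, entering at $\alpha_y^s$ costs zero, and every alternative uses a signal link.
- If $c(y)=\bar s$, entering costs at most $n^2$. The signal links arriving in visit $(y,s)$ weigh more than $n^2$.
- The signal link reaches $\gamma_e^s$ at distance $A^s(y)-\rho(e)$. The preceding corridor node is unreachable or has distance $A^s(y)-\rho(e)+1$.

Only the two exits toward $w_x$ remain to be compared. For the second visitor, its own exit costs $n$, and the other costs more than $3n^2-n$ if it is reachable. For the first visitor, its own exit costs $n\pi(x)$, and the other costs at least $n\pi(x)-(n-1)+n$. Each source strictly prefers its own exit. ∎

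Theorem V.1 follows. If $D$ has a proper coloring, Lemmas V.2, V.3 and V.5 put $\Delta(D)$ in case (Y). Otherwise, Lemma V.4 puts it in case (N). Membership in NP is Theorem IV.1.

*Discussion.* Knowing that the data come from a real network does not help. Suppose a polynomial-time active algorithm returned a network with the correct quartet types for every hidden network as in (Y). We could run it with its time bound, answer its queries from $\Delta(D)$, and check its output. This would decide whether $D$ has a proper coloring. Unless P = NP, there is no such algorithm.

## VI. The Dominant Source Algorithm

We now show that excluding crossings removes both the ambiguity and the computational difficulty.

**Theorem VI.1.** *Let the hidden network be crossing-free, with $L$ links, and let all source and receiver trees be given. DSA recovers the logical topology and all routes in polynomial time, using*

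$$O\big(L\log(2+MN/L)\big)=O(MN)$$

*queries. For some trees, every deterministic algorithm needs $\lfloor M/2\rfloor\lfloor N/2\rfloor$ queries on some crossing-free network.*

By A2, all routes from one source through a node arrive on the same link. The sets $I_e(a)$ are therefore nested on every link $e$. Likewise, the sets $I_e$ of the links entering a joining node are nested.

**Definition 1.** The *dominant source* $\operatorname{dom}(e)$ of a link is defined in topological order. The link leaving source $a$ has dominant source $a$. Links leaving a branching node inherit the dominant source of the incoming link. The link leaving a joining node inherits that of an incoming link with the largest set $I_e$, with ties broken by source index.

Proposition VI.2 below shows that the dominant source is constant along each edge of $U_i$, and that its tree contains every branching node on that edge. It therefore suffices to locate the end of that edge in one source tree. A located joining node can then be recognized in all other receiver trees without further queries.

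**Algorithm 1: DSA**

1. For each receiver $i$, process the inner nodes $z$ of $U_i$ in the direction of traffic, applying steps 2–4 to each.
2. For each unlabeled edge of $U_i$ entering $z$:
   - Let $a$ be the source at its tail, or the dominant source recorded at its tail.
   - Let $b$ be a source whose route to $i$ enters $z$ by another edge.
   - *Search* for the edge of $T_a$ that contains $J^{ab}_i$.
   - Record a link $e$ entering $z$, with $\operatorname{dom}(e)=a$ and with $I_e$ equal to the set of leaves below that edge.
3. Record the dominant source leaving $z$, following Definition 1.
4. For all distinct recorded links $e,e'$ entering $z$ and all $j\in I_e\cap I_{e'}$, identify $z$ with the node $J^{\operatorname{dom}(e)\operatorname{dom}(e')}_j$ of $U_j$. Label with $e$ the edge that enters this node from the side of $\operatorname{dom}(e)$.
5. After all receivers are processed, assemble the network as in Proposition VI.3.

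To perform a search, number the edges of $T_a$ from $a$ to $i$ by $1,2,\dots$, and let $\ell$ be the unknown answer. One query tests whether $\ell$ is at most a chosen number. We use two starting positions.

- Position $p$ is the edge containing the tail of the current edge of $U_i$, with $p=1$ if that tail is $a$.
- Position $m$ is the last *marked* edge on the path, with $m=0$ if there is none. Initially nothing is marked, and each search marks its edges $1,\dots,\ell$ when it ends.

We alternate between doubling searches [15] from $p$ and from $m$. This takes $O(1+\log(1+d))$ queries, where

$$d=\min\{\ell-p,\;|\ell-m|\}.$$

### A. Correctness of DSA

**Proposition VI.2.** *In a crossing-free network:*

*1) If $\operatorname{dom}(e)=a$, then $I_e(a)=I_e$. If $e$ enters a branching node, that node belongs to $T_a$ and has the same out-degree there.*

*2) A joining node belongs to $U_i$ exactly when $i\in I_e$ for at least two of its incoming links.*

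*3) The dominant source is constant along each edge of $U_i$.*

*Proof:* 1) Use induction in topological order. At a joining node, the largest of the nested sets is their union. At a branching node, A3 implies that the outgoing links partition the receivers. A source that reaches all these receivers through the node reaches all receivers of each outgoing link.

2) Routes to $i$ join at the node exactly when they arrive on at least two links.

3) The dominant source does not change at branching nodes. At a joining node inside an edge of $U_i$, only one incoming set contains $i$. By nestedness, that set is strictly the largest. ∎

**Proposition VI.3.** *DSA searches exactly once for each link entering a joining node, and it recovers the network.*

*Proof:* We argue by induction over the steps. By Proposition VI.2, step 2 uses the correct dominant source and finds the correct set $I_e$.

When a joining node $z$ is first processed, say in $U_i$, all incoming links with $i\in I_e$ are recorded. There are at least two. By nestedness, their sets are larger than those of the unrecorded links, so step 3 is correct.

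Any receiver $j$ whose tree contains $z$ belongs to the two largest incoming sets. Step 4 therefore identifies every copy of $z$ and labels every copy of each recorded link entering it. No link is searched twice. Every incoming link is eventually recorded, because a receiver in the smallest incoming set uses all of them.

For the assembly, the links with dominant source $a$ form a tree rooted at $a$. By Proposition VI.2, it is obtained from $T_a$ by inserting the joining nodes entered by such links, and stopping at those where $a$ ceases to be dominant. The searches identify the edge of $T_a$ containing each inserted node.

We must still order two inserted nodes $z,z'$ on the same edge of $T_a$. Suppose $z$ comes first. There is no branching node between them. Let $b$ enter $z$, and let $b'$ enter $z'$, each on a link different from that of $a$. The nonempty sets $I_{z'}(b)$ and $I_{z'}(b')$ are nested, so they contain a common receiver $j$. Both $z$ and $z'$ then belong to $U_j$, which gives their order.

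These trees partition the links, and we glue them at the identified joining nodes. At each branching node, a route to $i$ takes the unique outgoing link with $i\in I_e$. This determines all routes. Every step takes polynomial time. ∎

### B. The Number of Quartets

*Proof of Theorem VI.1:* Let $w(z)$ be the number of receiver trees containing the joining node $z$. Then $w(z)\ge1$ and $\sum_z w(z)\le N(M-1)$. By Proposition VI.2, at most $M(2N-2)$ links leave branching nodes. Counting links by their tails gives $L\le3MN$.

There are at most $L$ searches. The first link of any marked edge of $T_a$ has dominant source $a$, because dominance is inherited along the route. Hence at most $L$ edges are ever marked, over all source trees.

A search with $\ell>m$ marks at least $d$ new edges. These searches, together with those having $d=0$, cost $O(L)$ in total.

Every other search has $\ell<m$ and $d\ge1$. Its *scale* is the power of two $K$ with $K\le d<2K$. Charge the search to the $K$ marked edges $\ell+1,\dots,\ell+K$. Source $a$ remains dominant after the node found, so there is at most one such search per joining node.

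Fix a scale $K$ and a marked edge of $T_a$, with first link $e^*$. Consider the searches of this scale charged to this edge. They found distinct nodes $z_1,z_2,\dots$, listed in order along the route from $a$ to $e^*$. Let $i_h$ be the receiver used to find $z_h$, and let $b_h$ be a source that joins $a$ at $z_h$ for this receiver. Then $i_h\in I_{e^*}(b_h)$.

For $g<h$, the positions of $z_g$ and $z_h$ differ by less than $K$. The search for $z_h$ has $\ell-p\ge K$, so $z_g$ lies strictly inside the edge of $U_{i_h}$ being searched. In particular, $z_g$ is not a node of $U_{i_h}$. It follows that $i_h\notin I_{e^*}(b_g)$. Otherwise, by A2, the route from $b_g$ to $i_h$ would join that of $a$ at $z_g$.

Nestedness now gives

$$I_{e^*}(b_1)\subsetneq I_{e^*}(b_2)\subsetneq\cdots.$$

Source $b_h$ joins $a$ at $z_h$ for every receiver in $I_{e^*}(b_h)$. Therefore $w(z_h)\ge h$.

Consequently, each marked edge is charged by at most $\sqrt K$ searches of scale $K$ with $w(z)\le\sqrt K$. There are at most $L/\sqrt K$ such searches. Summed over all scales, their cost is

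$$O\Big(L\sum_{r\ge0}(r+1)2^{-r/2}\Big)=O(L).$$

Each remaining search has $K<w(z)^2$ and costs $O(\log(1+w(z)))$. By concavity,

$$\sum_z\log(1+w(z))\le L\log(1+MN/L).$$

This proves the upper bound.

For the lower bound, choose $\lfloor M/2\rfloor$ disjoint pairs of sources and $\lfloor N/2\rfloor$ disjoint pairs of receivers. Use trees in which each chosen pair forms the two children of a node. Connect the leaf for $i$ in $T_a$ to the leaf for $a$ in $U_i$, for all $a,i$. In this network all quartets have type 4.

For any chosen source pair and receiver pair, we may instead let their four routes join and then branch as a type 1 quartet. Both networks are crossing-free and have the same trees. They differ only in queries on those four hosts. On the first network, an algorithm must therefore query each of the $\lfloor M/2\rfloor\lfloor N/2\rfloor$ combinations. ∎

## VII. Extensions

We return to networks that may contain crossings, and consider two natural attempts to avoid Theorem V.1.

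### A. Extension to Approximate Merging

A three-source network has $\Theta(N^2)$ quartets. Allowing a polynomially small fraction of them to be wrong does not make merging tractable.

**Theorem VII.1.** *For $M=3$ and every fixed $\varepsilon>0$, it is NP-hard to distinguish case (Y) from the case that every network contradicts at least $N^{2-\varepsilon}$ of the given quartet types.*

*Proof:* Let $\Delta(D)$ have $N_0$ receivers. Replace each receiver by a fixed binary tree with $R=N_0^{\lceil2/\varepsilon\rceil}$ leaves, called its copies. Then $N=N_0R$ and $R^2\ge N^{2-\varepsilon}$. Copies of different receivers inherit their quartet types, and two copies of one receiver give type 1. Case (Y) is preserved.

Suppose a network contradicts fewer than $R^2$ types. Choose one copy of each original receiver, uniformly and independently. Each contradicted quartet survives with probability at most $R^{-2}$, so some choice contains none. Lemma V.4, applied to the resulting subnetwork, gives a proper coloring. ∎

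### B. Extension to Larger Components and Cyclic Topologies

We next allow measurements of larger subnetworks. Take the routes from a set $A$ of sources to a set $I$ of receivers, and call two routes adjacent if they have a common endpoint. At each node and link, partition the routes using it into connected classes. Make one copy of that node or link for each class, and suppress nodes of in-degree and out-degree one.

We call the resulting routed graph the *visible component* on $(A,I)$. It retains the overlaps that can be traced through routes with common endpoints. It also retains all joining and branching points of the selected routes. If two such points coincide in the component, or occur in some order on a route, the same holds in the network.

**Theorem VII.2.** *Fix $k\ge3$, and let $M$ and $N$ be part of the input. Suppose a visible component is prescribed for every $(A,I)$ with $|A|,|I|\le k$. It is NP-hard to distinguish lists that come from a network from lists that come from no routed digraph satisfying A1–A3, even one with directed cycles.*

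*Proof:* We reduce from the same coloring problem. We may assume that $D$ has an arc. Adding a vertex with arcs to all other vertices preserves the answer, and makes the underlying graph connected and non-bipartite.

*The order constraints.* Form a digraph $\Gamma$ with vertices $\alpha_x^s,\omega_x^s$ and arcs $\alpha_x^s\to\omega_x^s$. For each arc $(x,y)$ of $D$ and each $s$, add a directed path from $\alpha_x^s$ to $\omega_y^{\bar s}$ with $2k$ new inner vertices. The underlying graph of $\Gamma$ is connected, because the bipartite double cover of a connected non-bipartite graph is connected.

Call a linear order of $V(\Gamma)$ *feasible* if all arcs point forward and, for each $x$, the intervals $[\alpha_x^1,\omega_x^1]$ and $[\alpha_x^2,\omega_x^2]$ are disjoint. A feasible order gives a proper coloring. Color $x$ by the index of its later interval, and argue as in (2) and (3).

The *block* of $\alpha_x^s$ consists of that vertex followed by the first $k$ inner vertices of each path leaving it. The block of $\omega_x^s$ consists of the last $k$ inner vertices of each path entering it, followed by $\omega_x^s$. Fix an order inside each block that respects the arcs.

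If $c$ is proper, arrange the blocks according to a topological order of $G(c)$. This gives a feasible order in which blocks are consecutive. We call such an order a *layout*.

*The network of a layout.* Create a backbone path that starts at $v_{\rm in}$, passes through $V(\Gamma)$ in layout order, and ends at $v_{\rm out}$. Insert a node $\hat\omega_x^s$ immediately after each $\omega_x^s$.

There is a source $a_g$ for each arc $g$ of $\Gamma$, and a source $m_u$ and a receiver $r_u$ for each vertex $u$ of $\Gamma$. There is also a receiver $w_x$ for each $x\in V$. The following routes use the backbone.

- For each end $u$ of $g$, the route $P(a_g,r_u)$ enters at $v_{\rm in}$ and leaves at $v_{\rm out}$.
- The route $P(m_u,r_u)$ enters at $u$ and leaves at $v_{\rm out}$.
- For $u=\alpha_x^s$, the route $P(m_u,w_x)$ enters at $u$ and leaves at $\hat\omega_x^s$.

All other routes are direct, with fan nodes as before. Each source has one link to the backbone, and each $r_u$ has one link from it. The graph is acyclic. A1–A3 hold because the two backbone routes to $w_x$ occupy disjoint intervals.

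*The components do not depend on the layout.* Fix $(A,I)$ with $|A|,|I|\le k$. Group its backbone routes into *clusters*, connecting two routes when they share a source or a receiver of the form $r_u$. The two routes to $w_x$ never meet on the backbone, so every class at a backbone node or link lies within one cluster. The visible component therefore depends only on the order of the entries and exits within each cluster.

Consider a cluster with more than one route. The vertices $u$ for which it contains a route to $r_u$ form a connected set $X$ in $\Gamma$, with $|X|\le k$. Its entries and exits lie among $X$, $v_{\rm in}$, $v_{\rm out}$, and the nodes $\hat\omega_x^s$ with $\alpha_x^s\in X$.

If $X$ contains $\alpha_x^s$ or $\omega_x^s$, it lies within the blocks of these two vertices. Otherwise, it consists of consecutive inner vertices of one path. In both cases, the order of its entries and exits is the same in every layout.

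We prescribe the component on $(A,I)$ by giving each cluster its own backbone in this order. This takes polynomial time and does not require a layout to exist. If $D$ has a proper coloring, the network of any layout realizes the list.

*Every realization gives a feasible order.* Suppose a routed digraph satisfying A1–A3 realizes the list. We use only components of size at most 3-by-3.

For an arc $g$, consider the branching point of the routes from $a_g$ to the receivers at its two ends. For adjacent arcs, a 2-by-3 component shows that these points coincide. By connectivity, they are all one node $v_{\rm out}$.

For arcs $g,g'$ meeting at $u$, consider the joining point of $a_g$ and $a_{g'}$ for $r_u$. For three arcs forming a connected subgraph, a component of size at most 3-by-2 shows that their joining points coincide. By connectivity, they are all one node $v_{\rm in}$. The 2-by-3 components place it before $v_{\rm out}$. By A2, A3 and connectivity, all routes $P(a_g,r_u)$ with $u$ an end of $g$ share one path $Q$ from $v_{\rm in}$ to $v_{\rm out}$.

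Take an arc $g$ at $u$ and an arc $g'$ adjacent to $g$. The component with sources $m_u,a_g,a_{g'}$ and the two receivers of $g$ shows that $P(m_u,r_u)$ joins $P(a_g,r_u)$ strictly inside $Q$. Denote this point by $\tilde u$. It is the first node of $Q$ on $P(m_u,r_u)$, so it does not depend on $g$.

For each arc $g=(u,v)$, the component with sources $m_u,m_v,a_g$ and receivers $r_u,r_v$ places $\tilde u$ before $\tilde v$. When $(u,v)=(\alpha_x^s,\omega_x^s)$, adding the receiver $w_x$ shows that $P(m_u,w_x)$ passes through $\tilde v$. By A2, both $P(m_u,w_x)$ and $P(m_u,r_u)$ contain the part of $Q$ from $\tilde u$ to $\tilde v$.

Suppose these two parts of $Q$, for $s=1$ and $s=2$, had a common node. With $u=\alpha_x^1$ and $u'=\alpha_x^2$, equation (1) would give $q(m_u,m_{u'};w_x,r_u)=1$. The prescribed value is zero. Hence the two parts are disjoint. The order of the points $\tilde u$ along $Q$, with ties broken arbitrarily, is feasible, and $D$ has a proper coloring. ∎

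## VIII. Conclusion

Under the standard routing assumptions, locating the joining points of every pair of sources does not solve the merging problem. Constructing one network from complete quartet data is tractable for two sources and NP-hard for three. For unboundedly many sources, visible components of any fixed size do not remove the difficulty. When routes do not cross and all source and receiver trees are known, the logical topology can be recovered exactly, and the worst-case query complexity is $\Theta(MN)$.

Our hardness results rely on measurements that do not report crossings. We leave open the complexity of merging when a query returns the entire 2-by-2 subgraph, including its crossings.
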